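\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calI}{\mathcal I}
\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}

\title{\LARGE\bf Ergodicity of Threshold Decisions and Other Tame Observables\\ in a Markovian Human-social Behavior Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Rescorla-Wagner model with Markovian topology, an affine recursion driven by a finite irreducible Markov chain, under the assumption that its top Lyapunov exponent is negative. Wei et al.\ considered the time average of the state. We prove an ergodic theorem for all functions of the state that are definable in an o-minimal structure and integrable for the stationary distribution. These functions may be discontinuous, singular or rapidly growing. The theorem holds exactly when the initial state lies in an explicit algebraic set, which is the whole space under a controllability condition. From these initial states, convergence is uniform over definable families with an integrable envelope. If the envelope has a moment of order greater than two, a law of the iterated logarithm gives the uniform rate with its exact constant.
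\end{abstract}

\section{Introduction}

The internal state of a human agent becomes visible through her decisions. In Epstein's model \cite{Epstein}, the emotional part of this state follows the Rescorla-Wagner rule \cite{RW}, and an agent acts when a combination of her own and her neighbors' dispositions exceeds a threshold. The long-run frequency of action is therefore the time average of a discontinuous function of the internal states.

Wei, Nekouei, Wu, Cvetkovic and Johansson \cite{Wei} let the interaction topology switch according to a Markov chain. The resulting process $Z_k$ is a recurrent iterated function system. If its top Lyapunov exponent is negative, it has a stationary distribution $\mu$, and time averages of bounded continuous functions converge from every initial state \cite{BEH,Elton90}. The main result of \cite{Wei}, Theorem~4, states the same for the identity function. That statement needs the mean of $\mu$ to exist, which is not automatic (Remark~\ref{r:mean}).

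For other functions, Birkhoff's theorem covers $\mu$-almost every initial state. This does not settle the question for a given initial state, since the process then stays in a countable set that is often $\mu$-null. The known results for iterated random maps rely on some form of continuity. Elton's theorem \cite{Elton87} and its recent extension \cite{OS} concern bounded continuous functions, and \cite{HH} treats locally Lipschitz functions of polynomial growth. Discontinuous functions are allowed in \cite{WS}, and classes of indicators in \cite{Durieu,DDT}, under continuity or approximation conditions relative to $\mu$. Regularity estimates for $\mu$ can verify such conditions in special cases. They are available near hyperplanes for independent invertible affine maps \cite{AG}, and near algebraic sets for self-similar measures \cite{BHZ}. In the present model the matrices may be singular, and $\mu$ may give positive mass to the decision boundary itself.

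In this paper, continuity is replaced by tameness, that is, definability in an o-minimal structure. This property can usually be read off from the formula for the function. It has been used for deterministic linear systems, see \cite{Karimov} and the references there. Assuming only that the chain is finite and irreducible and that the exponent is negative, we obtain two results.

First, we determine the initial states from which the ergodic theorem holds for all integrable tame functions (Theorem~\ref{t:erg}). For each initial mode they form an algebraic set, which is the whole space under a controllability condition (Proposition~\ref{p:control}). Second, from these states we prove a uniform ergodic theorem over tame families with an integrable envelope, and a uniform law of the iterated logarithm when the envelope is in $L^p(\mu)$ for some $p>2$ (Theorem~\ref{t:lil}). Both results rest on Proposition~\ref{p:cut}, which shows that a tame decision is determined by the last $k$ modes outside an event of exponentially small probability. No invertibility of the matrices, aperiodicity of the chain or regularity of $\mu$ is assumed.

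\subsection{Paper outline and notations}

Section~\ref{s:prelim} lists the published results that we use. Section~\ref{s:model} recalls the model. Admissible initial states, convergence and ergodicity are treated in Sections~\ref{ss:adm}, \ref{ss:conv} and \ref{ss:erg}, respectively. Section~\ref{s:concl} concludes.

\textbf{Notations.} The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We write $\Ball_R=\{x\in\R^n:|x|<R\}$, $\one_S$ for the indicator of $S$, and $a_T=\sqrt{2T\log\log T}$. A set $S$ \emph{cuts} a set $Y$ if $Y\cap S$ and $Y\setminus S$ are both nonempty. The letter $C$ denotes finite deterministic constants that may change from line to line.

\section{Preliminaries}\label{s:prelim}

\subsection{Tame sets and functions}

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^l$, $l\ge1$, that contains the semialgebraic sets, is closed under Boolean operations, products and coordinate projections, and whose members in $\R$ are finite unions of points and intervals. We fix any such structure and call its members \emph{tame}. A function is tame if its graph is. A family of sets $(S_a)$ is tame if $\{(a,x):x\in S_a\}$ is tame, and a family of functions $(f_a)$ is tame if $(a,x)\mapsto f_a(x)$ is tame. Tame sets are Borel. Any set described by a first-order formula in tame sets is tame.

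The semialgebraic sets form an o-minimal structure. There is also one containing the exponential function and all restricted analytic functions, see \cite{DM}. We use the following facts, with $\dim\emptyset=-\infty$.

\begin{enumerate}
\item[(T1)] For each finite $\ell$, a tame set is a finite disjoint union of tame embedded $C^\ell$ submanifolds, called cells. Its dimension is the largest dimension of a cell. If $Y\ne\emptyset$ is tame, its frontier $\overline Y\setminus Y$ has smaller dimension than $Y$ \cite{vdD,DM}.
\item[(T2)] Suppose that nonempty compact sets of dimension less than $d$, taken from one uniformly bounded tame family, converge in the Hausdorff metric. Then the limit is tame and has dimension less than $d$ \cite{vdDlim}; see also \cite{LS}.
\item[(T3)] For a tame family of sets there is $C$ such that its members have at most $CM^C$ different intersections with any given set of $M\ge1$ points \cite[Ch.~5]{vdD}.
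\item[(T4)] A decreasing sequence of real algebraic sets is eventually constant. A real algebraic set of dimension $d$ is a $C^\infty$ submanifold of dimension $d$ outside a proper algebraic subset. A positive semialgebraic function $\delta$ on $[1,\infty)$ satisfies $\delta(R)\ge R^{-a}$ for some $a$ and all large $R$ \cite[Chs.~2--3]{BCR}.
\end{enumerate}
The \emph{Zariski closure} of a set is the smallest real algebraic set containing it.

\subsection{Martingales and finite Markov chains}

Let $(M_t)$ be a martingale with $M_0=0$, increments bounded by $2$, and predictable quadratic variation at most $v$. Freedman's inequality \cite{Freedman} bounds $\PP(\max_t|M_t|\ge y)$ by $2\exp(-y^2/(2v+4y))$. Hence
\begin{equation}\label{e:freedman}
\PP\big(\max_t|M_t|\ge2\sqrt{vz}+8z\big)\le2e^{-z},\qquad z>0.
\end{equation}

Let $(i_k)_{k\in\mathbb Z}$ be a stationary irreducible finite Markov chain. A \emph{window function} of order $q$ is a sequence $h_k=h(i_{k-q},\dots,i_k)$. Put $\Delta_T(h)=\sum_{k=1}^T(h_k-\E h_0)$. The windows form a finite irreducible chain. By Poisson's equation, $\Delta_T(h)$ is therefore a bounded term plus a martingale with bounded stationary ergodic increments. Thus $\varsigma(h)=\lim_TT^{-1/2}\|\Delta_T(h)\|_2$ exists and is a seminorm. By Stout's theorem \cite{Stout}, $\limsup_T|\Delta_T(h)|/a_T=\varsigma(h)$ almost surely.

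Window functions of order $q$ form a finite-dimensional space. Applying the last statement to a basis and to finite nets gives, for every bounded subset $\mathcal B$ of this space,
\begin{equation}\label{e:finiteLIL}
\limsup_{T\to\infty}\frac1{a_T}\sup_{h\in\mathcal B}|\Delta_T(h)|=\sup_{h\in\mathcal B}\varsigma(h)\quad\text{almost surely.}
\end{equation}

\section{Human-social Behavior Model and Its Observables}\label{s:model}

\subsection{Rescorla-Wagner dynamics on a Markovian network}

In the model of \cite{Wei}, the internal states of $n$ agents evolve as
\begin{equation}\label{e:model}
Z_k=w_{i_k}(Z_{k-1}),\qquad w_i(x)=F_ix+b_i,
\end{equation}
where $F_i=B_i-AW_i$ and $b_i=Ar_i$. The matrices $B_i,W_i$ are row stochastic, the diagonal matrix $0\le A\le I$ contains the learning rates, and $r_i$ is the stimulus. The mode $i_k\in\calI=\{1,\dots,N\}$ records both the topology and the stimulus. Our results hold for arbitrary $F_i\in\R^{n\times n}$ and $b_i\in\R^n$.

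The modes form an irreducible Markov chain with transition probabilities $p_{ij}$ and stationary distribution $(m_i)$. This covers \cite[Theorem~4]{Wei}, because a chain started from its unique stationary distribution stays in its recurrent class. Let $\PP$ be the law of the two-sided stationary chain. Throughout the paper we assume, as in \cite{Wei}, that
\begin{equation}\label{e:C}
\E\log\|F_{i_k}\cdots F_{i_1}\|<0\quad\text{for some }k,
\end{equation}
where the value $-\infty$ is allowed.

For an initial condition $(Z_0,i_0)=(x,i)$, probabilities refer to $\PP(\cdot\mid i_0=i)$. Since $m_i>0$, every $\PP$-almost sure event remains almost sure. Random initial conditions are covered by conditioning.

\subsection{Decisions as tame observables}

An \emph{observable} is a function $f:\R^n\to\R$. The following observables are tame in the structure containing the exponential function.

\begin{example}
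A threshold decision is the indicator of a half-space $\{c^\top x>\vartheta\}$. All weights $c$ and thresholds $\vartheta$ together form one tame family. The same holds for the event that a majority of the agents act, and for logit choice probabilities.
\end{example}

\begin{example}
The ratio $x_1/x_2$, the logarithmic disagreement $\log|x_1-x_2|$ and the exponential loss $\exp(c^\top x)$ are tame. We give a formula the value zero where it is undefined.
\end{example}

\section{Convergence and Ergodicity of Tame Observables}

We begin with some notation. A \emph{path} $u:j_0\to j_\ell$ of length $\ell\ge0$ is a sequence $(j_0,\dots,j_\ell)$ with all $p_{j_{t-1}j_t}>0$. Put $w_u=w_{j_\ell}\circ\cdots\circ w_{j_1}$, with linear part $F_u$. The path $vu$ is $u$ followed by $v$, so that $w_{vu}=w_v\circ w_u$. For $a\le k$, put $\Phi_{a,k}=w_{i_k}\circ\cdots\circ w_{i_{a+1}}$, with linear part $F_{a,k}$. Empty compositions are the identity.

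The first lemma is standard, see \cite{BEH,Elton90}.

\begin{lemma}\label{l:base}
There are $s\in(0,1]$ and $\kappa<1$ such that $\E\|F_{0,k}\|^s\le C\kappa^k$. Almost surely, as $a\to-\infty$, the maps $\Phi_{a,k}$ converge uniformly on bounded sets to a point $Z_k^*$. The process $(Z_k^*,i_k)$ is stationary and ergodic, solves \eqref{e:model}, and has $\E|Z_0^*|^s<\infty$.
\end{lemma}

\begin{proof}
By \eqref{e:C} and the subadditive ergodic theorem, $k^{-1}\log\|F_{0,k}\|$ converges almost surely to a constant in $[-\infty,0)$. These variables are bounded above. Fatou's lemma therefore gives $q$ with $\E[\log\|F_{0,q}\|\mid i_0=i]<0$ for all $i$. Since $F_{0,q}$ takes finitely many values, $\max_i\E[\|F_{0,q}\|^s\mid i_0=i]<1$ for small $s$. Submultiplicativity and the Markov property give the first claim. It follows that $\E\sum_{a\le k}\|F_{a,k}\|^s<\infty$, and the other claims hold with $Z_k^*=\sum_{a\le k}F_{a,k}b_{i_a}$.
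\end{proof}

Let $\mu$ be the law of $Z_0^*$. Since $Z_k-Z_k^*=F_{0,k}(Z_0-Z_0^*)$, the Borel-Cantelli lemma shows that almost surely
\begin{equation}\label{e:close}
|Z_k-Z_k^*|\to0\text{ exponentially fast},\qquad |Z_k^*|\le k^{2/s}\text{ for large }k.
\end{equation}

Let $K_i$ be the support of the law of $Z_0^*$ given $i_0=i$, and let $V_i$ be its Zariski closure. Then $Z_k^*\in K_{i_k}$ almost surely. For every path $u:j\to i$,
\begin{equation}\label{e:inv}
w_u(K_j)\subset K_i,\qquad w_u(V_j)\subset V_i.
\end{equation}
The first inclusion follows from the Markov property. The second holds because $w_u^{-1}(V_i)$ is algebraic and contains $K_j$.

\subsection{Admissible initial states}\label{ss:adm}

Call a path $u$ \emph{minimal} if $F_u$ has the least rank among all paths. A path containing a minimal path is minimal. Define the set of \emph{admissible} states in mode $i$ by
\begin{equation}\label{e:H}
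H_i=\{x\in\R^n:\ w_u(x)\in V_j\text{ for all }j\text{ and all minimal }u:i\to j\}.
\end{equation}
This is an algebraic set containing $V_i$. If all the matrices are invertible, then $H_i=V_i$.

\begin{lemma}\label{l:min}
Let $u:i\to j$ be minimal, and put $E_u=w_u(\R^n)$ and $X_u=E_u\cap V_j$.
\begin{enumerate}
\item[(1)] For every $v:j\to i$, the map $\gamma=w_{uv}|_{E_u}$ is an affine bijection of $E_u$, and $\gamma(X_u)=X_u=w_u(V_i)$.
\item[(2)] Start \eqref{e:model} at $(x,i)$. If $x\in H_i$, there is almost surely a finite time $\tau$ such that $Z_k\in V_{i_k}$ for all $k\ge\tau$. If $x\notin H_i$, then with positive probability $Z_k\notin V_{i_k}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The subspace $\gamma(E_u)=w_{uvu}(\R^n)$ lies in $E_u$ and has the same dimension, by minimality. So $\gamma$ is a bijection. By \eqref{e:inv}, $\gamma(X_u)\subset w_u(V_i)\subset X_u$. The algebraic sets $\gamma^k(X_u)$ decrease, so they stabilize. Since $\gamma$ is injective, $\gamma(X_u)=X_u$.

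(2) Almost surely the chain traverses every path, so $(i_0,\dots,i_k)$ is eventually minimal. This proves the first claim. If $x\notin H_i$, choose a minimal $u:i\to j$ with $w_u(x)\notin V_j$. The chain begins with $u$ with positive probability. Suppose that it does and that $Z_k\in V_{i_k}$ for some $k$. By \eqref{e:inv} and irreducibility, $w_{vu}(x)\in V_i$ for some $v:j\to i$. Then $\gamma(w_u(x))\in X_u$. Part (1) gives $w_u(x)\in X_u\subset V_j$, a contradiction.
\end{proof}

The next condition can be checked without knowing $\mu$.

\begin{proposition}\label{p:control}
Suppose that paths $u_0,\dots,u_q:j\to j'$ have the same linear part, and that its range is contained in the span of the vectors $w_{u_t}(0)-w_{u_0}(0)$. Then $H_i=\R^n$ for all $i$.
\end{proposition}

For example, suppose that all learning rates are positive, and that the stimulus is a chain on $\{0,1\}^n$ with positive transition probabilities, independent of the topology. Consider paths of length two that differ only in the middle stimulus. They have a common linear part $F''F'$, and the vectors $F''A(r-r')$ span the range of $F''$. So every initial state is admissible.

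\begin{proof}
Let $u:i\to i'$ be minimal, and choose paths $c:i'\to j$ and $c':j'\to i$. By Lemma~\ref{l:min}, the maps $\gamma_t=w_{uc'u_tc}|_{E_u}$ are bijections preserving $X_u$. The map $\gamma_t\gamma_0^{-1}$ is the translation by $F_{uc'}(w_{u_t}(0)-w_{u_0}(0))$. The span of these vectors contains the range of $F_{uc'u_0}$, which equals the range of $F_u$ by minimality. An algebraic set invariant under a translation is invariant under all its real multiples, because a polynomial vanishing on $\mathbb Z$ is zero. Hence $X_u=E_u$, that is, $w_u(\R^n)\subset V_{i'}$.
\end{proof}

\subsection{Convergence of decisions along the backward process}\label{ss:conv}

Fix a minimal path $e:o\to o$ of positive length. One exists by irreducibility. Put
\[
E=E_e,\qquad X=X_e,\qquad K=\overline{w_e(K_o)},\qquad d=\dim X.
\]
Since $X=w_e(V_o)$, the Zariski closure of $K$ is $X$. Let $\Gamma$ be the set of maps $w_{ev}|_E$ with $v:o\to o$. Each $\gamma\in\Gamma$ is an affine bijection of $E$ with $\gamma(X)=X$ and $\gamma(K)\subset K$.

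\begin{lemma}\label{l:geom}
\begin{enumerate}
\item[(1)] If $D\subset E$ is bounded and $U\subset\R^n$ is an open set meeting $K$, then $\gamma(D)\subset U$ for some $\gamma\in\Gamma$.
\item[(2)] The set $X$ is a $C^\infty$ submanifold of dimension $d$. If $d=0$, it is a point.
\item[(3)] No tame set $Y\subset X$ with $\dim Y<d$ contains a nonempty relatively open subset of $K$.
\end{enumerate}
\end{lemma}

Part (3) is proved by rescaling at the fixed point of a contraction. Feng and K\"aenm\"aki \cite{FK} use this idea for self-affine sets in analytic curves.

\begin{proof}
(1) The open set $U'=w_e^{-1}(U)$ meets $K_o$. Thus $i_0=o$ and $Z_0^*\in U'$ with positive probability. By Lemma~\ref{l:base}, for every $R$ there is a path $v'$ ending at $o$ with $w_{v'}(\Ball_R)\subset U'$. Take $R$ so large that $w_a(D)\subset\Ball_R$ for all paths $a$ of length less than $N$. Choose such a path $a$ from $o$ to the start of $v'$, and take $\gamma=w_{ev'a}|_E$.

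(2) Let $\Sigma$ be the set of points of $X$ near which $X$ is not a $C^\infty$ submanifold of dimension $d$. It is closed and $\Gamma$-invariant. If it contained a point, it would contain $K$ by (1). This is impossible, since by (T4) it lies in a proper algebraic subset of $X$. If $d=0$, then $X$ is finite, and (1) shows that $X=\gamma(X)$ has arbitrarily small diameter.

(3) We may assume $d\ge1$. Applying (1) to a ball of $E$ gives a strict contraction in $\Gamma$. Its fixed point lies in the closed invariant set $K$. Take this point as the origin of $E$. The contraction is then an invertible linear map $G$ with $\|G\|<1$. Fix $\ell\ge2$ such that
\begin{equation}\label{e:pinch}
\|G\|^\ell\,\|G^{-1}\|<1.
\end{equation}

Suppose that $\emptyset\ne K\cap U\subset Y$ with $U$ open in $E$, and choose such a pair with $\dim Y<d$ least. Partition $Y$ into $C^\ell$ cells. The union of their frontiers is a subset of $X$ of smaller dimension than $Y$, so it does not contain $K\cap U$. Some point of $K\cap U$ therefore lies in one cell $M$ and in the closure of no other. After shrinking $U$, we have $\emptyset\ne K\cap U\subset M$. By (1), choose $\gamma\in\Gamma$ with $\gamma(0)\in U$. Replacing $U$ and $M$ by their preimages under $\gamma$, we obtain
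\[
0\in K\cap U\subset M\subset X,\qquad \dim M<d.
\]

Let $L$ be the tangent space of $X$ at $0$. Since $\dim M<\dim L$, there is a $C^\ell$ function $h$ near $0$ in $E$ that vanishes on $M$ and has $Dh(0)|_L\ne0$. Let $P$ be its Taylor polynomial of degree $\ell-1$. For $y\in K$ and large $k$ we have $G^ky\in K\cap U$ and $h(G^ky)=0$. Hence
\begin{equation}\label{e:taylor}
P(G^ky)=O(\|G\|^{k\ell})\qquad\text{for each }y\in K.
\end{equation}

Consider the finite-dimensional space of restrictions to $X$ of polynomials of degree less than $\ell$. By Zariski density, evaluations at points of $K$ span its dual. For $\zeta\in L$, the derivative at $0$ in direction $\zeta$ is a well-defined functional on this space, so it is a finite combination of such evaluations. Apply it to $P\circ G^k$. By \eqref{e:taylor}, we get $Dh(0)G^k\zeta=O(\|G\|^{k\ell})$ for each $\zeta\in L$. Since $G(L)=L$,
\[
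\|Dh(0)|_L\|\le\|G^{-1}\|^k\,\|Dh(0)G^k|_L\|=O\big((\|G^{-1}\|\,\|G\|^\ell)^k\big).
\]
By \eqref{e:pinch} the right side tends to zero, a contradiction.
\end{proof}

We next make this lemma uniform over a tame family. The preimages of the members of a tame family under all affine self-maps of $\R^n$ form a tame family again. In the next two proofs we may therefore assume that $\calS$ is closed under affine preimages.

\begin{lemma}\label{l:finite}
Let $\calS$ be a tame family of subsets of $\R^n$, let $R>0$, and let $\ell\ge1$ be an integer. There is a finite set $\calU$ of paths, whose lengths are positive multiples of $\ell$, with the following property. For every $S\in\calS$ and $i\in\calI$, there is $u:j\to i$ in $\calU$ such that $S$ does not cut $w_u(V_j\cap\Ball_R)$.
\end{lemma}

\begin{proof}
Let $D\subset X$ be the union of the sets $w_{ea}(V_j\cap\Ball_R)$ over all paths $a:j\to o$ of length less than $\ell$. It is bounded. It suffices to find finitely many maps $\gamma=w_{ev}|_E$ in $\Gamma$ such that each member of $\calS$ leaves one of the sets $\gamma(D)$ uncut. Indeed, fix a path $c:o\to i$ and apply this to $w_c^{-1}(S)$. Then take $u=cevea$, where $a$ makes the total length a multiple of $\ell$.

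If $d=0$, any $\gamma$ works. Let $d\ge1$, and let
\[
Y_S=\overline{X\cap S}\cap\overline{X\setminus S}
\]
be the boundary of $S\cap X$ in $X$. It lies in the union of the frontiers of $X\cap S$ and $X\setminus S$, so $\dim Y_S<d$. Let $D_1,D_2$ be the closed balls of radii $1,2$ about a point of $K$.

We claim that there is $\varepsilon>0$ such that, for each $S\in\calS$, some point of $K\cap D_1$ has distance at least $\varepsilon$ from $Y_S$. Otherwise, there are $S_t\in\calS$ such that every point of $K\cap D_1$ is within $1/t$ of $Y_{S_t}\cap D_2$. A subsequence of these compact sets converges in the Hausdorff metric. By (T2), the limit is a tame subset of $X$ of dimension less than $d$. It contains $K\cap D_1$, contrary to Lemma~\ref{l:geom}(3).

Since $X$ is a manifold, we can cover $K\cap D_1$ by finitely many connected, relatively open subsets of $X$ that meet $K$ and have diameter less than $\varepsilon$. For each $S$, one of them misses $Y_S$. Being connected, that set is not cut by $S$. By Lemma~\ref{l:geom}(1), each set of the cover contains $\gamma(D)$ for some $\gamma\in\Gamma$.
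\end{proof}

\begin{proposition}\label{p:cut}
Assume \eqref{e:C}. For every tame family $\calS$ of subsets of $\R^n$, there are $C$ and $\theta\in(0,1)$ such that
\begin{equation}\label{e:cut}
\PP\big(S\text{ cuts }\Phi_{a,a+k}(V_{i_a}\cap\Ball_R)\big)\le CR^s\theta^k
\end{equation}
for all $S\in\calS$, $a\in\mathbb Z$, $k\ge0$ and $R\ge1$.
\end{proposition}

Trajectories with different starting points need never meet. Proposition~\ref{p:cut} says that their decisions nevertheless coalesce, in the manner of coupling from the past \cite{PW}.

\begin{proof}
By stationarity, take $a=-k$. Let $\calG_k=\sigma(i_{-k},\dots,i_0)$. Given $\calG_k$, the earlier modes follow the time-reversed chain started at $i_{-k}$. By Lemma~\ref{l:base} and $\min_im_i>0$, we can choose $\ell$ such that
\[
\E[\|F_{-k-\ell,-k}\|^s\mid\calG_k]\le\tfrac14\qquad\text{for all }k.
\]
Choose $R_*\ge1$ with $|w_u(0)|<R_*/2$ for all paths of length $\ell$. Define
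\[
R_k=\sup\{R\ge0:S\text{ does not cut }\Phi_{-k,0}(V_{i_{-k}}\cap\Ball_R)\},\qquad
\xi_k=\min\{1,(R_*/R_k)^s\}.
\]
Here $R_k\in[0,\infty]$, and both variables are $\calG_k$-measurable. Since the balls are open, $S$ does not cut $\Phi_{-k,0}(V_{i_{-k}}\cap\Ball_{R_k})$.

Suppose that $R_k\ge R_*$. The map $\Phi_{-k-\ell,-k}$ sends the ball of radius $R_k/(2\|F_{-k-\ell,-k}\|)$ into $\Ball_{R_k}$, where division by zero gives $\infty$. By \eqref{e:inv}, $R_{k+\ell}$ is at least this radius. Hence
\begin{equation}\label{e:drift}
\E[\xi_{k+\ell}\mid\calG_k]\le\xi_k/2\qquad\text{on }\{R_k\ge R_*\}.
\end{equation}
On the complementary event, $\xi_k=1\ge\xi_{k+\ell}$. Thus $(\xi_{k+t\ell})_{t\ge0}$ is a supermartingale for every $k$.

Apply Lemma~\ref{l:finite} with radius $2^{1/s}R_*$, and let $\ell_*$ be the largest length in $\calU$. Let $\delta>0$ be the least probability of a path in $\calU$, conditional on its last mode. For the set $\Phi_{-k,0}^{-1}(S)\in\calS$ and the mode $i_{-k}$, the lemma supplies a $\calG_k$-measurable path, of length $\ell'$ say. With conditional probability at least $\delta$, this path equals $(i_{-k-\ell'},\dots,i_{-k})$, and then $\xi_{k+\ell'}\le1/2$. The supermartingale property gives $\E[\xi_{k+\ell_*}\mid\calG_k]\le1-\delta/2$.

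Use this bound when $R_k<R_*$, and use \eqref{e:drift} otherwise. In both cases,
\[
\E[\xi_{k+\ell_*}\mid\calG_k]\le(1-\delta/2)\xi_k.
\]
So $\E\xi_k\le(1-\delta/2)^{\lfloor k/\ell_*\rfloor}$, uniformly in $S$. The event in \eqref{e:cut} implies $R_k<R$, and hence $\xi_k\ge R^{-s}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Ergodicity}\label{ss:erg}

We can now state the main result. We say that $\int f\,d\mu$ \emph{exists} if the positive or the negative part of $f$ is $\mu$-integrable.

\begin{theorem}\label{t:erg}
Let \eqref{e:model} be driven by a finite irreducible Markov chain and satisfy \eqref{e:C}. For an initial condition $(Z_0,i_0)=(x,i)$, the following are equivalent.
\begin{enumerate}
\item[(1)] The state is admissible, that is, $x\in H_i$.
\item[(2)] For every tame $f:\R^n\to\R$ with $\log^+|f|\in L^1(\mu)$, there is $c>0$ such that almost surely $|f(Z_k)-f(Z_k^*)|\le e^{-ck}$ for all large $k$.
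\item[(3)] For every tame $f:\R^n\to\R$ whose integral exists,
\begin{equation}\label{e:slln}
\lim_{T\to\infty}\frac1T\sum_{k=1}^Tf(Z_k)=\int f\,d\mu\quad\text{almost surely.}
\end{equation}
\item[(4)] The limit \eqref{e:slln} holds for the indicator of every algebraic set.
\end{enumerate}
Moreover, if $f$ is continuous and semialgebraic and its integral exists, then \eqref{e:slln} holds for every initial condition.
\end{theorem}

In particular, the set of good initial states does not depend on the o-minimal structure. Under the condition of Proposition~\ref{p:control}, every tame decision rule has its stationary long-run frequency from every initial state.

\begin{proof}
$(1)\Rightarrow(2)$. Apply Proposition~\ref{p:cut} to the family $S_y=\{f>y\}$, $y\in\R$. Choose $c>0$ with $e^{2c}\theta<1$. Let $\Lambda_k$ be the set of integer multiples of $e^{-ck}$ in $[-2e^{ck},2e^{ck}]$. It has at most $5e^{2ck}$ elements. For fixed $t\ge0$ and $k>t$,
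\[
\PP\big(S_y\text{ cuts }\Phi_{t,k}(V_{i_t}\cap\Ball_k)\text{ for some }y\in\Lambda_k\big)\le Ce^{2ck}k^s\theta^{k-t}.
\]
This is summable in $k$. Almost surely, for every $t$, only finitely many of these events occur.

Take $t=\tau$ from Lemma~\ref{l:min}. Both $Z_\tau$ and $Z_\tau^*$ lie in $V_{i_\tau}\cap\Ball_k$ for large $k$. Therefore, for large $k$,
\begin{equation}\label{e:same}
f(Z_k)>y\iff f(Z_k^*)>y\qquad\text{for all }y\in\Lambda_k.
\end{equation}
The logarithmic moment and the Borel-Cantelli lemma give $|f(Z_k^*)|\le e^{ck}$ for large $k$. If $|f(Z_k)-f(Z_k^*)|>e^{-ck}$ for such $k$, a point of $\Lambda_k$ within $e^{-ck}$ of $f(Z_k^*)$ would violate \eqref{e:same}.

$(2)\Rightarrow(3)$. For integrable $f$, apply Birkhoff's theorem to $f(Z_k^*)$. If the integral is $+\infty$, apply the integrable case to $\min\{f,M\}$ and let $M\to\infty$. The case $-\infty$ is symmetric.

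$(3)\Rightarrow(4)$ holds because algebraic sets are tame.

$(4)\Rightarrow(1)$. Let $x\notin H_i$. By Lemma~\ref{l:min}, with positive probability $Z_k\notin V_{i_k}$ for all $k$. We work on this event. Let $J_k$ be the indicator that the chain completes the path $e$ at time $k$, and let $\pi_e>0$ be its stationary mean. If $J_k=1$, then $Z_k^*\in X$, whereas $Z_k\notin X$ because $X\subset V_o$. Together with \eqref{e:close}, this gives, for each $\varepsilon>0$ and all large $k$,
\[
\one_X(Z_k)\le\one\{\operatorname{dist}(Z_k^*,X)\le\varepsilon\}-J_k.
\]
Apply Birkhoff's theorem and let $\varepsilon\to0$. Since $X$ is closed,
\[
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\one_X(Z_k)\le\mu(X)-\pi_e.
\]
So (4) fails for the algebraic set $X$.

Finally, let $f$ be continuous and semialgebraic. Let $\delta(R)$ be the supremum of all $\delta\le1$ such that $|f(y)-f(z)|\le1/R$ whenever $|z|\le R$ and $|y-z|<\delta$. This function is positive and semialgebraic, so $\delta(R)\ge R^{-a}$ for large $R$ by (T4). Taking $R=k^{2/s}$ and using \eqref{e:close}, we get $f(Z_k)-f(Z_k^*)\to0$ from every initial condition. We conclude as in $(2)\Rightarrow(3)$.
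\end{proof}

For a $\mu$-integrable function $f$, write
\[
D_T(f)=\sum_{k=1}^T\Big(f(Z_k)-\int f\,d\mu\Big),
\]
and let $D_T^*(f)$ be the same sum with $Z_k^*$ in place of $Z_k$.

\begin{theorem}\label{t:lil}
Under the assumptions of Theorem~\ref{t:erg}, let $x\in H_i$. Let $\calF$ be a tame family of functions on $\R^n$, and let $\bar f:\R^n\to\R$ be a tame function with $|f|\le\bar f$ for all $f\in\calF$.
\begin{enumerate}
\item[(1)] If $\bar f\in L^1(\mu)$, then $T^{-1}\sup_{f\in\calF}|D_T(f)|\to0$ almost surely.
\item[(2)] If $\bar f\in L^p(\mu)$ for some $p>2$, then $\sigma(f)=\lim_TT^{-1/2}\|D_T^*(f)\|_2$, computed under $\PP$, exists for all $f\in\calF$. Almost surely,
\begin{equation}\label{e:lil}
\limsup_{T\to\infty}\frac{\sup_{f\in\calF}|D_T(f)|}{\sqrt{2T\log\log T}}=\sup_{f\in\calF}\sigma(f)<\infty.
\end{equation}
\end{enumerate}
\end{theorem}

Thus one trajectory estimates the frequencies of all threshold decisions at once, at the rate known for independent samples \cite{AT}. The proof combines Proposition~\ref{p:cut} with two classical devices, approximation by finite windows \cite{Billingsley} and chaining \cite{Dudley}.

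\begin{proof}
We prove (2) first. All expectations are under $\PP$. Let $\calS$ be the tame family of the sets $\{f>y\}$ and $\{f<-y\}$, with $f\in\calF$ and $y\ge0$. Take $\theta$ from Proposition~\ref{p:cut}, and put $\eta=\sqrt\theta$.

\emph{Step 1: finite windows.} Choose points $z_j\in V_j$, and $\varrho_0>1$ larger than all $|z_j|$ and $|w_{j'}(z_j)|$. Put $\varrho_q=\varrho_0\eta^{-q/s}$. For $S\in\calS$, define window functions $g_q^S$ and $c_q^S$ of order $q$ by
\[
g^S_{q,k}=\one_S\big(\Phi_{k-q,k}(z_{i_{k-q}})\big),\qquad
c^S_{q,k}=\one\{S\text{ cuts }\Phi_{k-q,k}(V_{i_{k-q}}\cap\Ball_{\varrho_q})\}.
\]
Proposition~\ref{p:cut} gives $\E c^S_{q,0}\le C\eta^q$, and \eqref{e:inv} gives $|g^S_{q+1}-g^S_q|\le c^S_q$. Moreover,
\begin{equation}\label{e:approx}
\E|\one_S(Z_0^*)-g^S_{q,0}|\le\E c^S_{q,0}+\PP(|Z_{-q}^*|\ge\varrho_q)\le C\eta^q.
\end{equation}

For $q\ge1$, let $\calH_q$ consist of all $g^S_q-g^S_{q-1}$, all $c^S_q$, and those $g^S_q$ for which $\mu(S)\le\eta^{q-1}$. Then
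\begin{equation}\label{e:class}
|h|\le1\ \text{ and }\ \E|h_0|\le C\eta^q\quad(h\in\calH_q),\qquad \#\calH_q\le e^{Cq}.
\end{equation}
The last bound follows from (T3), since there are at most $N^{q+1}$ paths of length $q$. For $g_q^S$, apply (T3) to $\calS$. For $c_q^S$, apply it to the tame family of sets $\{(w,j,R):S\text{ cuts }w(V_j\cap\Ball_R)\}$, where $w$ ranges over affine maps.

\emph{Step 2: deviations of window functions.} We claim that for all $T,q\ge1$ and $h\in\calH_q$,
\begin{equation}\label{e:L2}
\|\Delta_T(h)\|_2\le Cq\,\eta^{q/2}\sqrt T.
\end{equation}
We also claim that almost surely, for all large $T$, simultaneously for all $q\ge1$ and $h\in\calH_q$,
\begin{equation}\label{e:dev}
|\Delta_T(h)|\le Cq^2\big(\eta^{q/2}a_T+\log\log T\big).
\end{equation}
Put $\hat h(j)=\E[h_q\mid i_0=j]$. By \eqref{e:class}, both $|\hat h(j)|$ and $\E[h_q^2\mid i_0=j]$ are at most $C\eta^q$. Write
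\[
\Delta_T(h)=\sum_{k=1}^T\big(h_k-\hat h(i_{k-q})\big)+\sum_j\hat h(j)\sum_{k=1}^T\big(\one\{i_{k-q}=j\}-m_j\big).
\]
The second term has $L^2$ norm at most $C\eta^q\sqrt T$. Shifting time by $q$ changes an occupation count by at most $q$. By \eqref{e:finiteLIL}, this term is therefore at most $C\eta^q(a_T+q)$ in absolute value for large $T$, simultaneously in $q$ and $h$.

Split the first term according to $k$ modulo $q$. By the Markov property, this gives $q$ martingales, each with increments bounded by $2$ and conditional variances at most $C\eta^q$. This proves \eqref{e:L2}. Now apply \eqref{e:freedman} up to time $2^t$, with $v=C\eta^q2^t$ and $z=2q\log t$. The probability that the bound fails for some $q$, some $h\in\calH_q$ and some residue class is at most
\[
\sum_{q\ge1}2q\,e^{Cq}t^{-2q}=O(t^{-2})\qquad(t\to\infty).
\]
The Borel-Cantelli lemma, with $2^{t-1}<T\le2^t$, proves \eqref{e:dev}.

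\emph{Step 3: indicators.} Let $Q=\lfloor(\log T)^2\rfloor$. By \eqref{e:close}, $\max_{0\le k\le T}|Z_k|<\varrho_Q$ for large $T$. With $\tau$ from Lemma~\ref{l:min}, it follows that $|\one_S(Z_k)-g^S_{Q,k}|\le c^S_{Q,k}$ for $\tau+Q\le k\le T$. Using \eqref{e:approx} and \eqref{e:dev}, we get
\[
|D_T(\one_S)-\Delta_T(g_Q^S)|\le\tau+Q+|\Delta_T(c_Q^S)|+CT\eta^Q=O((\log T)^5),
\]
uniformly in $S$. Now sum \eqref{e:dev} over the differences $g^S_{q'}-g^S_{q'-1}$ with $q<q'\le Q$. For large $T$, all $S\in\calS$ and all $1\le q\le Q$,
\begin{equation}\label{e:chain}
|D_T(\one_S)-\Delta_T(g_q^S)|\le Cq^2\eta^{q/2}a_T+(\log T)^7.
\end{equation}

Fix $\alpha\in(1/p,1/2)$. Given $S$, take the largest $q\le Q$ with $\mu(S)\le\eta^{q-1}$. Then $g_q^S\in\calH_q$. If $q<Q$, we have $q^2\eta^{q/2}\le C\mu(S)^\alpha$. If $q=Q$, we have $q^2\eta^{q/2}a_T=o(1)$. So \eqref{e:dev} and \eqref{e:chain} give, for large $T$ and all $S\in\calS$,
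\begin{equation}\label{e:small}
|D_T(\one_S)|\le C\mu(S)^\alpha a_T+2(\log T)^7.
\end{equation}

By \eqref{e:approx}, $\Delta_T(g_q^S)\to D_T^*(\one_S)$ in $L^2$ as $q\to\infty$. Summing \eqref{e:L2} in the same way, with no upper limit on $q$, gives
\begin{equation}\label{e:chainL2}
\|D_T^*(\one_S)-\Delta_T(g_q^S)\|_2\le Cq^2\eta^{q/2}\sqrt T,\qquad
\|D_T^*(\one_S)\|_2\le C\mu(S)^\alpha\sqrt T.
\end{equation}
The second bound is trivial when $\mu(S)=0$.

\emph{Step 4: functions.} For $f\in\calF$, we have $f=\int_0^\infty(\one_{\{f>y\}}-\one_{\{f<-y\}})\,dy$. Define a window function of order $q$, bounded by $q$, by
\[
h^{f,q}=\int_0^q\big(g_q^{\{f>y\}}-g_q^{\{f<-y\}}\big)\,dy.
\]
The Borel-Cantelli lemma gives $\bar f(Z_k^*)=o(k^{1/p})$. By Theorem~\ref{t:erg}(2), $\max_{k\le T}\bar f(Z_k)\le T^{1/p}$ for large $T$. Also, $\mu(\bar f>y)\le Cy^{-p}$.

Fix $q$. Integrate \eqref{e:chain} over $0\le y\le q$, and \eqref{e:small} over $q<y\le T^{1/p}$. Levels above $T^{1/p}$ are not reached up to time $T$, so they contribute at most $CT\int_{T^{1/p}}^\infty y^{-p}\,dy\le CT^{1/p}$. Since $T^{1/p}(\log T)^7=o(a_T)$, we obtain
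\begin{equation}\label{e:final}
\limsup_{T\to\infty}\frac1{a_T}\sup_{f\in\calF}|D_T(f)-\Delta_T(h^{f,q})|\le\varepsilon_q,\qquad
\varepsilon_q=C\big(q^3\eta^{q/2}+q^{1-p\alpha}\big).
\end{equation}
Note that $\varepsilon_q\to0$. Likewise, \eqref{e:chainL2} and Minkowski's inequality give
\[
\|D_T^*(f)-\Delta_T(h^{f,q})\|_2\le\varepsilon_q\sqrt T.
\]
Hence $\sigma(f)$ exists, and $|\sigma(f)-\varsigma(h^{f,q})|\le\varepsilon_q$ for all $f\in\calF$. Apply \eqref{e:finiteLIL} to the bounded set $\{h^{f,q}:f\in\calF\}$. By \eqref{e:final}, the two sides of \eqref{e:lil} are finite and differ by at most $2\varepsilon_q$. Letting $q\to\infty$ proves (2).

For (1), truncate each $f$ at the levels $\pm M$. Part (2) applies to the truncated family. The truncation error is bounded by the tame function $\bar f\,\one_{\{\bar f>M\}}$, so Theorem~\ref{t:erg} gives
\[
\limsup_{T\to\infty}\frac1T\sup_{f\in\calF}|D_T(f)|\le2\int_{\{\bar f>M\}}\bar f\,d\mu.
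\]
The right side tends to zero as $M\to\infty$.
\end{proof}

We close with three remarks on the hypotheses of Theorem~\ref{t:erg}.

\begin{remark}[Comparison with \cite{Wei}]\label{r:mean}
The last assertion of Theorem~\ref{t:erg} is its elementary part. Applied to the coordinates, it gives \cite[Theorem~4]{Wei} whenever the mean of $\mu$ exists, and for any initial distribution of the modes. Condition \eqref{e:C} alone does not ensure that the mean exists, because of the heavy tails found by Kesten \cite{Kesten}.

For an example within the model, take $n=2$, $A=B_i=I$ and $W_i=\left(\begin{smallmatrix}1-c&c\\c&1-c\end{smallmatrix}\right)$. At each step, choose $c=1$ with probability $3/4$ and $c=1/32$ otherwise. Choose the stimulus uniformly from $(1,0)^\top$ and $(0,1)^\top$, with all choices independent. Then $\E\log\|F_{i_1}\|=-\frac14\log2<0$. The difference of the two internal states satisfies
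\[
y_k=2c_ky_{k-1}+\epsilon_k,
\]
where the $\epsilon_k$ are independent symmetric signs. Its stationary version $y^*$ is symmetric. If $y^*$ were integrable, Jensen's inequality would give $\E|y^*|\ge\E[2c]\,\E|y^*|$. Since $\E[2c]>1$, this forces $y^*=0$, which is impossible. Both the positive and the negative part of $y^*$ therefore have infinite mean.
\end{remark}

\begin{remark}[Tameness cannot be replaced by analyticity]
In the same example, all states are admissible by Proposition~\ref{p:control}, applied to two paths of length two that differ only in the middle stimulus. The law of $y^*$ has no atoms. Indeed, the finitely many atoms of largest mass would be permuted by each map $y\mapsto2cy\pm1$, and hence by the translation by $2$.

Start from $y_0=0$. By \eqref{e:close} and ergodicity, $\sup_k|y_k|=\infty$ almost surely. Choose $k_j$ such that $\max_{k\le k_j}|y_k|>j$ with probability at least $1-2^{-j}$. Only finitely many values can be reached by time $k_j$. Choose a continuous $\varphi_j\ge0$, supported in $\{|y|>j\}$, that equals $jk_j$ at the reachable values in this set and has $\E\varphi_j(y^*)\le2^{-j}$.

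The function $\varphi=\sum_j\varphi_j$ is continuous and integrable. By the Borel-Cantelli lemma, $\limsup_k\varphi(y_k)/k=\infty$, so its time averages are almost surely unbounded. Carleman's approximation theorem gives a real-analytic function within distance $1$ of $\varphi$ on all of $\R$. This function is integrable and violates \eqref{e:slln}.
\end{remark}

\begin{remark}[Inadmissible states]
From an inadmissible state, the frequency of a threshold decision may have no limit at all. Take $n=2$, zero stimulus and $I-A=\operatorname{diag}(1/2,1/4)$. Let $B_i=W_i$ be the identity or the coordinate swap, independently and with equal probabilities. Then $\mu=\delta_0$ and $H_i=\{0\}$.

From $Z_0=(1,-1)^\top$, one coordinate is always positive and the other negative. The base-two logarithm of the ratio of the positive one to the modulus of the negative one is a simple symmetric random walk. The state lies in $\{x_1+x_2>0\}$ exactly when this walk is positive. By the arcsine law and the Hewitt-Savage zero-one law, the frequency of this decision almost surely has lower limit $0$ and upper limit $1$.
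\end{remark}

\section{Conclusion}\label{s:concl}

For the Rescorla-Wagner model with finite irreducible Markovian switching and a negative Lyapunov exponent, we have characterized the initial states from which the ergodic theorem holds for all integrable tame observables. From these states, convergence is uniform over tame families with an integrable envelope. It obeys an exact law of the iterated logarithm when the envelope has a moment of order greater than two. We have not determined which individual discontinuous observables have convergent averages from an inadmissible state. Switching probabilities that depend on the agents' decisions are also left open.

\end{document}
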